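# The number of simplices needed to test copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Sponsel, Bundfuss and Dür test copositivity by subdividing the standard simplex until the matrix passes a membership test for a set $\mathcal M$ on every piece. Their test succeeds on strictly copositive matrices if $\mathcal M$ contains the nonnegative matrices. We bound the number of pieces. Suppose that an $n\times n$ matrix has minimum at least 1 on the standard simplex and entries at least $-\kappa$, where $\kappa\ge1$. Then $(40\sqrt\kappa)^n$ possibly overlapping simplices suffice. For $n\ge C^{r+1}\kappa^{70}$, with $C$ an absolute constant, $(\sqrt\kappa/12)^n$ simplices can be necessary even if $\mathcal M$ is the $r$-th cone of Parrilo's hierarchy. We also analyze the bisection algorithm itself. For fixed $r$ and almost every graph on $n$ nodes, the best branching rule verifies the clique number in $(\Theta(\sqrt{\log n}))^n$ iterations, for every $\mathcal M$ between the nonnegative cone and the $r$-th Parrilo cone.

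**Keywords** Copositive matrices · Simplicial partition · Maximum clique problem · Sums of squares

**Mathematics Subject Classification (2020)** 15B48 · 05C69 · 05C80 · 90C20 · 90C22

## 1 Introduction

A symmetric $n\times n$ matrix $A$ is copositive if the form $f(x)=x^TAx$ is nonnegative on the standard simplex $\Delta^S=\{x\ge0:\|x\|_1=1\}$. It is strictly copositive if $f$ is positive there. The cone $\mathcal C$ of copositive matrices contains the cones $\mathcal N$ of entrywise nonnegative and $\mathcal S^+$ of positive semidefinite matrices. Deciding membership in $\mathcal C$ is co-NP-complete [15].

Extending work of Bundfuss and Dür [6], Sponsel, Bundfuss and Dür [18] fix a set $\mathcal M$ with $\mathcal N\subset\mathcal M\subset\mathcal C$ and partition $\Delta^S$ into simplices. If $V^TAV\in\mathcal M$ for the vertex matrix $V$ of every simplex, then $A$ is copositive. If $A$ is strictly copositive, every sufficiently fine partition has this property [18, Theorems 2.1 and 2.2]. For $\mathcal M=\mathcal N$, the resulting algorithm enumerates all cliques when applied to the maximum clique problem [18, Theorem 3.1], which led these authors to larger cones such as $\mathcal S^++\mathcal N$.

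These results do not say how many simplices are needed, or whether a larger $\mathcal M$ reduces their number. We study both questions for sets $\mathcal M$ as large as Parrilo's cones [16]

$$\mathcal K^{(r)}=\Big\{A:\ \Big(\sum_i z_i^2\Big)^r\sum_{i,j}A_{ij}z_i^2z_j^2\text{ is a sum of squares}\Big\}.$$

The first of these is $\mathcal K^{(0)}=\mathcal S^++\mathcal N$. For strictly copositive $A$ put

$$\gamma(A)=\min_{\Delta^S}f,\qquad \kappa_-(A)=\frac{\max_{i,j}(-A_{ij})}{\gamma(A)},\qquad \kappa_+(A)=\frac{\max_iA_{ii}}{\gamma(A)}.$$

For the other copositive matrices put $\kappa_\pm(A)=\infty$. Let $\mathcal N\subset\mathcal M\subset\mathcal K^{(r)}$, and let $C$ be a large absolute constant. We prove the following.

1. Allow the simplices to overlap, which does not affect the validity of the test. If $\kappa\ge1$ and $n\ge C^{r+1}\kappa^{70}$, the worst-case number of simplices for matrices with $\kappa_-(A)\le\kappa$ lies between $(\sqrt\kappa/12)^n$ and $(40\sqrt\kappa)^n$ (Theorem 4.4).
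2. If $\min\{\kappa,n\}\ge C^{r+1}$, the worst-case size of a partition for matrices with $\kappa_+(A)\le\kappa$ is $\min\{\kappa,n\}^{\Theta(n)}$ (Theorem 4.4).
3. For fixed $r$ and almost every graph, the algorithm with the best branching rule needs $(\Theta(\sqrt{\log n}))^n$ iterations to verify the clique number (Theorem 3.1). Clique enumeration accounts for only $n^{O(\log n)}$ iterations on these graphs.

In the first two statements the level $r$ may grow like $\log n$. The lower bounds come from two transfer theorems (Theorems 3.5 and 4.1). These apply to every family of cones, closed under principal submatrices, that is unable to bound the clique number of a random graph.

Variants of the algorithm are studied in [17, 19], and refinement rules in [9]. The recursive test of Xu and Yao [20] terminates on all inputs and has a bound of $2^{O(n^2)}$ subproblems. Ahmadi, Dash, Hua and Stellato [1] extend the approach to polynomials and give upper bounds on the number of regions. The closest lower bound we know in the literature is the clique enumeration theorem of [18]. Our lower bounds build on work on planted cliques [4, 10, 13]. They also use volume estimates of the kind familiar from triangulations of cubes; see [5].

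Section 2 contains the general upper bounds. Section 3 treats the maximum clique problem, and Sect. 4 shows how much the choice of $\mathcal M$ matters in the worst case.

## 2 Certifying copositivity

### 2.1 Setting and notation

We write $e_i$ for the unit vectors, $E$ for the all-ones matrix, $\|\cdot\|$ for the Euclidean or spectral norm, and $x(S)=\sum_{i\in S}x_i$. A simplex $\Delta\subset\Delta^S$ has $n$ vertices, which form the columns of $V_\Delta$. Volumes are normalized so that $\operatorname{vol}\Delta=|\det V_\Delta|$. Positive multiples of the vertices are called *generators*. They may be used in place of the vertices when checking $V_\Delta^TAV_\Delta\in\mathcal N$.

A *bisection* picks a point $z$ in the relative interior of an edge $\{u,v\}$ and forms two simplices, in which $z$ replaces $u$ and $v$, respectively. This is the only way to cut a simplex into two simplices. Suppose that we start from the generators $e_1,\dots,e_n$ and always take the sum of two generators as the new one. We call these *mediant bisections*. They preserve the determinant of the generators $y_1,\dots,y_n$, so

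$$\operatorname{vol}\Delta=\prod_i\|y_i\|_1^{-1}.\tag{1}$$

An *$\mathcal M$-certificate* for $A$ is a finite family $\mathcal P$ of simplices with union $\Delta^S$ such that $V_\Delta^TAV_\Delta\in\mathcal M$ for all $\Delta\in\mathcal P$. If $\mathcal M\subset\mathcal C$, it proves that $A$ is copositive. We write

$$\operatorname{cov}_{\mathcal M}(A)\le\operatorname{par}_{\mathcal M}(A)\le\operatorname{bis}_{\mathcal M}(A)$$

for the least size of an arbitrary certificate, of one that is a partition, and of one obtained from $\Delta^S$ by bisections. None of these numbers increases when $\mathcal M$ is enlarged.

**Lemma 2.1** *Let $0<\theta<1$ and fix $j$ vertices of a simplex $\Delta$. The points whose barycentric coordinates at these vertices sum to at most $\theta$ have volume at most $2^{n-1}\theta^j\operatorname{vol}\Delta$.*

*Proof* The barycentric coordinates of a uniform point are distributed as the spacings of $n-1$ independent uniform points in $[0,1]$. The first $j$ spacings sum to at most $\theta$ only if $j$ of the points lie in $[0,\theta]$. This has probability at most $\binom{n-1}{j}\theta^j$. □

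### 2.2 Small certificates

Our first bound places no restriction on the positive entries of $A$.

**Theorem 2.2** *If $\kappa\ge1$ and $\kappa_-(A)\le\kappa$, then $\operatorname{cov}_{\mathcal N}(A)\le(40\sqrt\kappa)^n$.*

*Proof* Scale $A$ so that $\gamma(A)=1/\kappa$. Then $A+E\in\mathcal N$. Put $t=1/(12\sqrt\kappa)$ and $h=t/\sqrt n$. Given $x\in\Delta^S$, define

$$k_i=\lfloor\sqrt{x_i}/h\rfloor,\qquad y_i=h^2k_i^2,\qquad z=x-y.$$

Since $\sum_ik_i\le n/t$, at most $\binom{n+\lfloor n/t\rfloor}{n}\le(3+3/t)^n\le(40\sqrt\kappa)^n$ vectors $y$ occur. We construct a simplex that depends only on $y$, passes the test and contains $x$.

We have $0\le z_i\le2h\sqrt{y_i}+h^2$, so $\|z\|_1\le2t+t^2\le3t\le\frac14$. Hence $\varphi:=f(y)\ge(3/4)^2/\kappa=(9t)^2$.

Let $b_i=\max\{0,-(Ay)_i\}\le1$, $w_i=y_ib_i$ and $\beta=\sum_iy_ib_i^2$. Then $w^TAy=-\beta$. Using $2b_ib_j\le b_i^2+b_j^2$, we get

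$$f(w)\le w^T(A+E)w\le\sum_iy_ib_i^2\,((A+E)y)_i\le\beta,$$

because $((A+E)y)_i\le1$ whenever $b_i>0$. Thus $0\le f(y+w)\le\varphi-\beta$. The Cauchy–Schwarz inequality now gives

$$\sum_iz_ib_i\le2t\sqrt\varphi+t^2.\tag{2}$$

Define $\tau_i$ by $1/\tau_i=2b_i/\varphi+1/\sqrt\varphi$, and take the linearly independent generators $g_i=y+\tau_ie_i$. Since $2\tau_ib_i+\tau_i^2\le\varphi$,

$$g_i^TAg_j\ge\varphi-\tau_ib_i-\tau_jb_j-\tau_i\tau_j\ge0 .$$

By (2),

$$\rho:=\sum_i\frac{z_i}{\tau_i}\le\frac{7t}{\sqrt\varphi}+\frac{2t^2}{\varphi}\le\frac79+\frac2{81}<1.$$

Now $x=\sum_i(z_i/\tau_i)g_i+(1-\rho)y$, and $y$ is a positive multiple of $\sum_i(y_i/\tau_i)g_i$. So $x$ lies in the simplex generated by the $g_i$. □

For large condition numbers we use the following bound, for which we claim no novelty. A subdivision of this type, with the same count, appears in [3].

**Proposition 2.3** *Every copositive $A$ satisfies $\operatorname{par}_{\mathcal N}(A)\le n!$.*

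*Proof* Let $z$ minimize $f$ on $\Delta^S$. Then $(Az)_i\ge f(z)\ge0$ for all $i$. Partition each facet that does not contain $z$ by induction, and join the pieces to $z$. □

### 2.3 The algorithm

The test of [18] can be stated as follows.

**Algorithm 1** Start with a list containing only $\Delta^S$. While the list is nonempty, remove a simplex $\Delta$ from it and perform one iteration:

1. If a vertex of $\Delta$ has $f<0$, stop: $A$ is not copositive.
2. If $V_\Delta^TAV_\Delta\notin\mathcal M$, bisect $\Delta$ and add both parts to the list.

When the list is empty, $A$ is copositive.

For copositive $A$, the best choice of bisections leads to $2\operatorname{bis}_{\mathcal M}(A)-1$ iterations. Splitting edges with $u^TAv<0$ was proposed in [6]. A suitable splitting point gives an explicit bound, with no assumption on the diameters of the simplices.

**Theorem 2.4** *Let $A$ be strictly copositive and $\mathcal M\supset\mathcal N$. Suppose that Step 2 always splits an edge $\{u,v\}$ with $u^TAv<0$ at*

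$$z=\frac{f(v)u+f(u)v}{f(u)+f(v)}.$$

*Then Algorithm 1 terminates with a certificate of size at most $\kappa_+(A)^n$.*

*Proof* Such an edge exists whenever the test fails. Expanding $f(z)$ gives $f(z)\le f(u)f(v)/(f(u)+f(v))$. Let $\Psi(\Delta)$ be the product of the values of $f$ at the vertices of $\Delta$. The two parts satisfy

$$\Psi(\Delta^1)+\Psi(\Delta^2)=\Psi(\Delta)f(z)\Big(\frac1{f(u)}+\frac1{f(v)}\Big)\le\Psi(\Delta).$$

So the sum of $\Psi$ over all discarded and waiting simplices never exceeds $\prod_iA_{ii}$. Each term is at least $\gamma(A)^n$. □

## 3 The algorithm on the maximum clique problem

For a graph $G$ with adjacency matrix $A_G$ and clique number $\omega$, let

$$B_\lambda=B_\lambda(G)=\lambda(E-A_G)-E\qquad(\lambda>0).$$

Its entries are $-1$ on the edges and $\lambda-1$ elsewhere. By the Motzkin–Straus theorem [14], its minimum on $\Delta^S$ is $\lambda/\omega-1$; see also [8]. A certificate for $B_{\omega+1/2}$ therefore proves that no clique has more than $\omega$ nodes. This matrix is a positive multiple of one of the shifted matrices in [18, Theorem 3.3]. Theorem 2.4 gives $\operatorname{bis}_{\mathcal N}(B_{\omega+1/2})\le(2\omega^2)^n$ for every graph.

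For almost all graphs we can determine the base of the exponential up to a constant factor. Let $G(n,p)$ denote the random graph with edge probability $p$.

**Theorem 3.1** *Fix $r\ge0$. There are constants $c,C,\delta>0$ such that, with probability tending to 1, $G=G(n,1/2)$ satisfies*

$$\big(c\sqrt{\ln n}\big)^n\le\operatorname{bis}_{\mathcal M}(B_\lambda)\le\big(C\sqrt{\ln n}\big)^n$$

*for all $\omega+\frac12\le\lambda\le n^\delta$ and all $\mathcal N\subset\mathcal M\subset\mathcal K^{(r)}$.*

The proof occupies the rest of this section.

### 3.1 Cones that fail on random graphs

Consider a family $\mathcal M=(\mathcal M_n)$ of closed convex cones of order $n$ with $\mathcal N\subset\mathcal M_n\subset\mathcal C$. We call it *hereditary* if it is closed under taking principal submatrices, with the indices in any order. The family $\mathcal K^{(r)}$ is hereditary. Membership in such a family is preserved when entries are increased.

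For $m\ge2$ we say that $\mathcal M$ *fails at* $(m,q,\lambda)$ if $B_\lambda(G(m,q))\notin\mathcal M_m$ with probability at least $1/2$. Failure persists when $\lambda$ decreases or edge probabilities increase.

A *pseudo-expectation of degree $2d$* for a graph is a linear functional $L$ on the polynomials of degree at most $2d$ with the following properties. It satisfies $L(1)=1$ and $L(g^2)\ge0$ for $\deg g\le d$. It vanishes on multiples of $x_i^2-x_i$, and on multiples of $x_ix_j$ for distinct nonadjacent $i,j$. Its *value* is $L(s)$, where $s=\sum_ix_i$. The next lemma is a version of a comparison due to Gvozdenović and Laurent [11]. We write $x^I=\prod_{i\in I}x_i$.

**Lemma 3.2** *If $G$ has a pseudo-expectation of degree $2r+4$ and value greater than $\lambda$, then $B_\lambda\notin\mathcal K^{(r)}$.*

*Proof* Suppose that $B_\lambda\in\mathcal K^{(r)}$. Average the sum of squares over all sign changes of $z$ and substitute $x_i=z_i^2$. This expresses $s^rx^TB_\lambda x$ as a sum of terms $x^Ig^2$ of degree $r+2$. As $L(x^Ig^2)=L((x^Ig)^2)\ge0$, the numbers $a_j=L(s^j)$ satisfy

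$$0\le L(s^rx^TB_\lambda x)=\lambda a_{r+1}-a_{r+2}.$$

In the same way, $L(s^j(\alpha+\beta s)^2)\ge0$ for $j\le r$ and all real $\alpha,\beta$. Hence $a_j\ge0$ and $a_{j+1}^2\le a_ja_{j+2}$. Since $a_0=1$ and $a_1>\lambda$, induction gives $a_{r+2}>\lambda a_{r+1}$, a contradiction. □

Part (a) of the following lemma uses a functional of the type introduced by Feige and Krauthgamer [10]. Meka, Potechin and Wigderson [13] analyzed it for $q=1/2$. We need sparse graphs, so we give a proof.

**Lemma 3.3**

*(a) For every $r$ there is $\delta>0$ such that $\mathcal K^{(r)}$ fails at $(m,m^{-\delta},m^\delta/2)$ for all large $m$.*

*(b) There is an absolute constant $C_0$ such that $\mathcal K^{(r)}$ fails at $(m,1/2,m^{1/3})$ whenever $m\ge C_0^{r+1}$.*

*Proof* (b) Barak et al. [4, Theorem 2.3] prove the following for an absolute constant $c$. With probability tending to 1, $G(m,1/2)$ has a pseudo-expectation of degree $D$ and value $m^{1/2-c\sqrt{D/\log m}}$. Take $D$ to be a sufficiently small multiple of $\log m$ and apply Lemma 3.2.

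(a) Let $d=r+2$ and $q=m^{-\delta}$. Write $a\lesssim b$ if $a\le Cm^{C\delta}b$ with $C$ depending only on $d$. For $|S|\le2d$ put

$$L(x^S)=w_S:=m^{(\delta-1)|S|}q^{-\binom{|S|}2}$$

if $S$ is a clique, and $L(x^S)=w_S=0$ otherwise. Extend $L$ by using $x_i^2=x_i$. Then $L(1)=1$ and $L(s)=m^\delta$, and cliques satisfy $m^{-|S|}\le w_S\lesssim m^{-|S|}$. By Lemma 3.2 it suffices to prove $L(g^2)\ge0$.

Put $Y(I,J)=q^{-|I||J|}$ if $I,J$ are disjoint and completely joined by edges, and $Y(I,J)=0$ otherwise. For $i,j\le d$, let $D_{ij}$ be the matrix $(Y(I,J)-1)$ indexed by the $i$-sets and the $j$-sets. It vanishes if $ij=0$, and its entries are $\lesssim1$ in absolute value.

Expand $\operatorname{tr}(D_{ij}D_{ij}^T)^2$ as a sum over quadruples of sets. A pairwise disjoint quadruple contributes a product of independent variables of mean zero. There are $O(m^{2i+2j-1})$ other quadruples. By Markov's inequality, with probability at least $1/2$,

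$$\|D_{ij}\|\lesssim m^{(i+j)/2-1/4}\quad\text{for all }i,j\le d.\tag{3}$$

Assume (3). We may take $g=\sum_Sg_Sx^S$, summed over cliques of size at most $d$. Put $c_S=g_Sw_S$ for these cliques, $c_S=0$ for all other sets, and $h_R=\sum_{S\supset R}c_S$. Grouping pairs of cliques by their intersection gives

$$L(g^2)=\sum_R\frac1{w_R}\sum_{I,J}c_{R\cup I}\,c_{R\cup J}\,Y(I,J),$$

where $R$ runs over the cliques of size at most $d$ and $I,J$ are disjoint from $R$. Replacing $Y$ by 1 yields $Q=\sum_Rh_R^2/w_R\ge0$. By (3), the error is $\lesssim m^{-1/4}\sum_Sm^{|S|}c_S^2$.

Möbius inversion gives $c_S=\sum_{R\supset S}(-1)^{|R\setminus S|}h_R$. By the Cauchy–Schwarz inequality, $c_S^2\le(d+1)\sum_{R\supset S}m^{|R\setminus S|}h_R^2$. Hence $\sum_Sm^{|S|}c_S^2\lesssim Q$. For small $\delta$ and large $m$, the error is at most $Q$. □

We will need bad submatrices to occur with a probability high enough for large union bounds.

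**Lemma 3.4** *Let $\ell\ge m\ge2$, and let $\xi_{ab}$, $1\le a<b\le\ell$, be independent random variables. For each $m$-set $I\subset\{1,\dots,\ell\}$, let $F_I\in[0,1]$ be a function of $(\xi_{ab})_{a,b\in I}$ with mean at least $\mu$. Then, for $\varepsilon>0$,*

$$\Pr\big(\max\nolimits_IF_I\le\mu-\varepsilon\big)\le\exp(-\varepsilon^2\ell^2/m^4).$$

*Proof* Changing one variable changes the average of the $F_I$ by at most $m^2/\ell^2$. There are fewer than $\ell^2$ variables. Apply the bounded differences inequality [12] to this average. □

### 3.2 The lower bound

**Theorem 3.5** *Let $\mathcal M$ be hereditary and fail at $(m,q,\lambda)$. Let $k,n\ge2$ be integers with $n\ge36k^6m^4\ln n$, and let $p^{k^2}\ge q$. With probability at least $1-1/n$, the graph $G(n,p)$ satisfies $\operatorname{bis}_{\mathcal M}(B_{\lambda'})\ge(k/2)^n$ for all $\lambda'\le\lambda$.*

*Proof* A certificate for $B_{\lambda'}$ is also one for $B_\lambda$, so let $\lambda'=\lambda$. Put $\ell=\lceil8km^4\ln n\rceil$, so that $n\ge4k^5\ell$.

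Fix a list of $\ell$ disjoint nonempty sets of at most $k$ nodes. Define a graph $\Gamma$ on the list by joining two sets if they are completely joined in $G$. Its edges are independent and have probability at least $q$. By Lemma 3.4, with probability at least $1-\exp(-\ell^2/(4m^4))\ge1-n^{-2k\ell}$, some $m$-set $I$ has $B_\lambda(\Gamma[I])\notin\mathcal M_m$. There are at most $n^{k\ell}$ lists. So with probability at least $1-1/n$ this holds for all of them, and we assume that it does.

Let $\mathcal P$ be a certificate obtained by bisections, and let $\Delta\in\mathcal P$. Suppose that $\ell$ vertices of $\Delta$ have disjoint supports of size at most $k$. Then a principal submatrix of $V_\Delta^TB_\lambda V_\Delta$ is entrywise at most some $B_\lambda(\Gamma[I])\notin\mathcal M_m$, which is impossible. Taking a maximal disjoint family of such supports, we find a set $S$ with $|S|\le k\ell$ that meets every vertex support of size at most $k$.

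Now repeat the bisections that produced $\mathcal P$, along the corresponding edges, as mediant bisections. This gives a partition $\mathcal P'$ of the same size. Corresponding vertices have equal supports, because a new support is always the union of two old ones.

Let $\Delta'\in\mathcal P'$ correspond to $\Delta$, and suppose that exactly $j$ of its integer generators satisfy $\|y\|_1\le k$. The associated vertices have $v(S)\ge1/k$, and (1) gives $\operatorname{vol}\Delta'\le k^{-(n-j)}$.

The mean of $\|x\|^2$ on $\Delta^S$ is $2/(n+1)$. So $T=\{x\in\Delta^S:\|x\|^2\le4/n\}$ has volume at least $1/2$. For $x\in T\cap\Delta'$, the barycentric coordinates at the $j$ vertices sum to at most

$$k\,x(S)\le2k\sqrt{k\ell/n}\le1/k.$$

Lemma 2.1 gives $\operatorname{vol}(T\cap\Delta')\le2^{n-1}k^{-n}$. Summing over $\mathcal P'$ proves the claim. □

Denser graphs are harder, even when $r$ grows with $n$.

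**Corollary 3.6** *There is an absolute constant $C$ such that, for $n\ge C^{r+1}$, some graph on $n$ nodes satisfies $\operatorname{bis}_{\mathcal K^{(r)}}(B_{\omega+1/2})\ge n^{n/32}$.*

*Proof* Apply Lemma 3.3(b) and Theorem 3.5 with $m=\lfloor n^{1/5}\rfloor$, $k=\lfloor n^{1/31}\rfloor$ and $p=1-1/(2k^2)$. The expected number of cliques of size $\lceil5k^2\ln n\rceil+1$ tends to zero. Hence $\omega+\frac12\le m^{1/3}$ with probability tending to 1. □

### 3.3 A matching upper bound

**Theorem 3.7** *There is an absolute constant $C$ such that, with probability tending to 1, $G(n,1/2)$ satisfies $\operatorname{bis}_{\mathcal N}(B_{\omega+1/2})\le(C\sqrt{\ln n})^n$.*

*Proof* Let $n$ be large, $\lambda=\omega+\frac12$ and $A=B_\lambda$. The entries of $A$ lie in $[-1,n]$, and $\gamma(A)\ge1/(2n)$. Put $k=\lceil C_1\sqrt{\ln n}\rceil$ with $C_1$ a large constant, and $L=\lceil\ln^{20}n\rceil$. Before drawing the graph, divide the nodes into *districts* of sizes between $L$ and $2L$. Call a vector *heavy* if it is the uniform distribution on between $k$ and $2k$ nodes of one district.

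*Step 1: properties of the graph.* With probability tending to 1:

- (G1) $v^T(E-A_G)v'\ge1/4$ for all heavy $v,v'$;
- (G2) every set of $\lceil k/5\rceil$ nodes in one district contains a clique of size 24.

Indeed, one instance of (G1) fails with probability at most $\exp(-k^2/16)$ by Hoeffding's inequality. One instance of (G2) fails with probability at most $\exp(-ck^2)$, for an absolute $c>0$, by Lemma 3.4. Only $n(2L+1)^{2k}=n^{1+o(1)}$ sets are involved, so a union bound applies when $C_1$ is large. Assume (G1) and (G2). In particular, $\lambda\ge24$.

We claim that

$$f(x)+2x^TAv\ge-\lambda/6\quad\text{for all }x\ge0\text{ and all heavy }v.\tag{4}$$

We may assume that $b=-x^TAv>0$. It suffices to show $f(x)\ge6b^2/\lambda$. Suppose that $(Ax)_i\le-\beta<0$ on a clique of size $j$, and let $u$ be the uniform distribution on that clique. Then $f(u)\le\lambda/j$, and copositivity gives $f(x)f(u)\ge\beta^2$. Thus $f(x)\ge j\beta^2/\lambda$.

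If some $(Ax)_i\le-3b$, use $j=1$ and $\beta=3b$. Otherwise at least a fifth of the support of $v$ satisfies $(Ax)_i\le-b/2$, since the average over the support is $-b$. By (G2) we may then use $j=24$ and $\beta=b/2$. This proves (4).

Together, (G1) and (4) give

$$(v+x)^TA(v'+x)\ge\lambda/4-1-\lambda/6\ge1\tag{5}$$

for all heavy $v,v'$ and all $x\ge0$.

*Step 2: making most vertices heavy.* We treat each district separately, using mediant bisections. Every vertex will be uniform on its support. Call it *light* if the support has fewer than $k$ nodes.

In one round, choose a maximal collection of disjoint pairs of light vertices, where the two supports in each pair are disjoint and their sizes differ by a factor of at most 2. Bisect all these edges. Different resulting simplices may use different pairs in the next round. All supports stay smaller than $2k$.

After $j$ rounds, each node lies in at most $2^j$ supports. In the next round, the unpaired light vertices with support sizes in one interval $[2^i,2^{i+1})$ have pairwise intersecting supports. There are at most $k2^j$ of them for each $i$, and at most $k^22^j$ in total.

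Let $\Phi_j$ be the sum of the reciprocal support sizes of the light vertices of the district after $j$ rounds. Bisecting a pair with sizes $w,w'$ lowers this sum by at least $\frac19(1/w+1/w')$, whichever vertex is replaced. Therefore

$$\Phi_{j+1}\le\tfrac89\Phi_j+\tfrac19k^22^j.$$

Perform $R=\lceil20\ln\ln n\rceil$ rounds. A district of size $L'$ then has at most

$$k\Phi_R\le k\big((8/9)^RL'+k^22^R\big)\le L'/\ln n$$

light vertices. By (1), we have produced at most $(2k)^n$ simplices. Each has $s\le n/\ln n$ light vertices, and its other vertices are heavy.

*Step 3: separating the light vertices.* Fix one of these simplices. Call its light vertices *outliers* and the set of its other generators the *cluster*. Put $\eta=n^{-3}$ and $x=0$.

As long as some outlier $o$ satisfies $o^TAx<2$, perform the following round. Go through the cluster generators $y$ one by one, and bisect the edge $\{y,o\}$ with the new generator $y+\eta o$.

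- In the part where $y$ is replaced, the round continues.
- In the part where $o$ is replaced, the new generator joins the cluster and the round is *interrupted*.

After a completed round, replace $x$ by $x+\eta o$.

Each branch has at most $s$ interruptions. So between rounds, every cluster generator has the form

$$y=v+x+z_y,\qquad v\text{ heavy},\quad z_y\ge0,\quad\|z_y\|_1\le s\eta\le n^{-2}.$$

A completed round changes $f(x)-6\|x\|_1$ by at most $4\eta+\eta^2n-6\eta\le-\eta$. This quantity starts at 0 and is at least $\|x\|_1^2/(2n)-6\|x\|_1\ge-18n$. Hence $\|x\|_1\le12n$ throughout, and at most $18n^4$ rounds are completed. A branch thus has fewer than $n^6$ bisections. It is determined by the positions of its interruptions, so there are at most $n^{6s}$ branches.

At the end of a branch, the remaining outliers $o$ and the cluster generators $y,y'$ satisfy

$$o^TAy\ge-1+2-n^{-2}>0,\qquad y^TAy'\ge1-2n^{-2}(1+12n)-n^{-4}>0 .$$

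Here we used (5) and $A_{ij}\ge-1$. Only edges between outliers can still be negative. Theorem 2.4, applied to the face spanned by the outliers, removes them with at most $(2n^2)^s\le n^{3s}$ pieces. The products with the cluster remain nonnegative.

Altogether we obtain at most $(2k)^nn^{9s}\le(2k)^n\exp(9n)$ simplices. □

*Proof (of Theorem 3.1)* The upper bound follows from Theorem 3.7, since $B_\lambda$ increases entrywise with $\lambda$. For the lower bound, let $\delta_r$ be the constant of Lemma 3.3(a). Apply Theorem 3.5 to $\mathcal K^{(r)}$ with $p=1/2$, $m=\lfloor n^{1/5}\rfloor$ and $k=\lfloor\sqrt{\delta_r\log_2m}\rfloor$, and take $\delta=\delta_r/6$. □

## 4 How much the choice of $\mathcal M$ matters

Theorem 3.5 concerns bisections. We now construct matrices that are hard for all certificates, including those with overlapping simplices.

### 4.1 Hard matrices for hereditary families

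**Theorem 4.1** *Let $\mathcal M$ be hereditary and fail at $(m,1/2,\lambda)$. Let $\kappa\ge144$ and $5000\kappa^2\ln m\le\lambda\le m$. For every $n\ge m^{10}$ there is a strictly copositive matrix $A$ of order $n$ with $\kappa_-(A)\le\kappa$, $\kappa_+(A)\le\lambda$ and*

$$\operatorname{cov}_{\mathcal M}(A)\ge(\sqrt\kappa/12)^n,\qquad\operatorname{bis}_{\mathcal M}(A)\ge(\kappa/144)^n.$$

The proof needs two lemmas. Put $d=m^{10}$ and $\ell=m^6$, and choose an odd integer $k$ with

$$400\kappa^2\ln d\le k\le\lambda-2.$$

Let $\Gamma$ be a graph on $m$ nodes with $B_\lambda(\Gamma)\notin\mathcal M_m$. Choose a symmetric matrix $X(\Gamma)$ that separates $B_\lambda(\Gamma)$ from the cone $\mathcal M_m$. Its entries are nonnegative because $\mathcal N\subset\mathcal M_m$, and we normalize their sum to 1. Then

$$\langle X(\Gamma),M\rangle\ge0\ \text{ for all }M\in\mathcal M_m,\qquad\langle X(\Gamma),E-A_\Gamma\rangle<1/\lambda.\tag{6}$$

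For the other graphs on $m$ nodes put $X(\Gamma)=0$.

Call a list $u_1,\dots,u_\ell$ of points in the standard simplex of $\mathbb R^d$ *admissible* if their supports are disjoint, each $ku_a$ is integral, and $\|u_a\|^2\ge32/\kappa$. Let $W$ be a symmetric $d\times d$ matrix with zero diagonal and all other entries $\pm1$. For $a\ne b$ put $\xi_{ab}=u_a^TWu_b$. This is nonzero, since $k^2\xi_{ab}$ is odd. For an $m$-set $I$, let $\Gamma_I$ be the graph on $I$ whose edges are the pairs with $\xi_{ab}<0$, and define

$$F_I=\sum_{(a,b):\ \{a,b\}\text{ edge of }\Gamma_I}X(\Gamma_I)_{ab}\,|\xi_{ab}|\ \in[0,1].$$

**Lemma 4.2** *The matrix $W$ can be chosen so that*

*(i) $\kappa|x^TWx|\le k\|x\|^2+1$ on the standard simplex of $\mathbb R^d$;*

*(ii) every admissible list has an $m$-set $I$ with $F_I>7/\kappa$.*

*Proof* Choose the signs above the diagonal independently and uniformly.

(i) For a unit vector $x$, Hoeffding's inequality gives $\Pr(|x^TWx|>t)\le2\exp(-t^2/4)$. Take $t=5\sqrt{k\ln d}$. For each set of $2k$ coordinates, take a $\frac14$-net of the unit sphere with at most $9^{2k}$ points. These nets have at most $d^{4k}$ points in total. So with probability at least $3/4$, every principal submatrix of order $2k$ has norm at most $2t$.

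Now let $x$ be in the standard simplex. As in [7], sort its coordinates in decreasing order and cut them into blocks of length $k$. The norm of each block after the first is at most the sum of the preceding block divided by $\sqrt k$. The norms of the blocks therefore add up to at most $\|x\|+1/\sqrt k$. Hence

$$\kappa|x^TWx|\le20\kappa\sqrt{k\ln d}\,(\|x\|^2+1/k)\le k\|x\|^2+1.$$

(ii) For a fixed admissible list, the variables $\xi_{ab}$, $a<b$, are independent and symmetric. So $\Gamma_I$ is distributed as $G(m,1/2)$ and is independent of the $|\xi_{ab}|$. Khintchine's inequality gives $\mathbb E|\xi_{ab}|\ge\|u_a\|\|u_b\|/\sqrt3$. By (6),

$$\mathbb EF_I\ge\frac12\Big(1-\frac1\lambda\Big)\frac{32}{\sqrt3\,\kappa}\ge\frac8\kappa .$$

By Lemma 3.4, the list violates (ii) with probability at most $\exp(-\ell^2/(\kappa^2m^4))$. This is at most $d^{-400k\ell}$, because $\ell/m^4=m^2\ge k^2$. There are at most $d^{k\ell}$ lists, so (i) and (ii) hold together with positive probability. □

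Fix such a $W$ and put $A_0=\kappa W+k\,\mathrm{Id}+2E$. Its entries lie in $[-\kappa,\lambda]$, and $\gamma(A_0)\ge1$ by (i). Divide $\{1,\dots,n\}$ into $d$ nonempty blocks of size at most $2n/d$. Let $\Pi:\mathbb R^n\to\mathbb R^d$ sum the coordinates in each block, and define

$$A=\Pi^TA_0\Pi .$$

Then $\kappa_-(A)\le\kappa$ and $\kappa_+(A)\le\lambda$. Call $z\in\Delta^S$ *concentrated* if $\|\Pi z\|^2\ge36/\kappa$. The next proof uses the sampling method of Althöfer [2].

**Lemma 4.3** *If $V_\Delta^TAV_\Delta\in\mathcal M_n$, there is a set $S\subset\{1,\dots,d\}$ with $|S|\le3k\ell$ such that $(\Pi z)(S)>1/(2k)$ for every concentrated vertex $z$ of $\Delta$.*

*Proof* Suppose that no such set exists. Starting from $S_0=\emptyset$, we construct $v_a,u_a,S_a$ for $a=1,\dots,\ell$, with $|S_a|\le3ka$.

Choose a concentrated vertex whose image $v_a$ under $\Pi$ satisfies $v_a(S_{a-1})\le1/(2k)$. Let $u_a$ be the average of $k$ independent unit vectors drawn according to the distribution $v_a$. Its support misses $S_{a-1}$ with probability at least $1/2$. By Hoeffding's inequality, the conditions

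$$\|W(u_a-v_a)\|_\infty\le1/\kappa,\qquad v_a^T(u_a-v_a)\ge-1/\kappa$$

fail with probability at most $2(d+1)\exp(-k/(2\kappa^2))<1/2$. Fix an outcome with all three properties. Obtain $S_a$ from $S_{a-1}$ by adding the support of $u_a$ and all indices at which $v_a$ exceeds $1/(2k)$.

The list $(u_a)$ is admissible, since $\|u_a\|^2\ge2v_a^Tu_a-\|v_a\|^2\ge34/\kappa$. For $a<b$ we have

$$v_a^Tv_b\le v_b(S_a)+1/(2k)\le1/k,\qquad|v_a^TWv_b-\xi_{ab}|\le2/\kappa .$$

The first inequality shows that the chosen vertices are distinct. Together the two give $v_a^TA_0v_b\le\kappa\xi_{ab}+5$.

Take $I$ as in Lemma 4.2(ii). The matrix $M=(v_a^TA_0v_b)_{a,b\in I}$ is a principal submatrix of $V_\Delta^TAV_\Delta$, so $M\in\mathcal M_m$. All its entries are at most $\lambda$. Treating the edges of $\Gamma_I$ and the remaining positions separately, we obtain from (6)

$$0\le\langle X(\Gamma_I),M\rangle\le(5-\kappa F_I)+1<0,$$

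a contradiction. □

*Proof (of Theorem 4.1)* Put $\theta=6/\sqrt\kappa$. A block of size $b$ contributes $b(b+1)/(n(n+1))$ to the mean of $\|\Pi x\|^2$ on $\Delta^S$, so this mean is at most $3/d$. Hence

$$T=\{x\in\Delta^S:\|\Pi x\|^2\le6/d\}$$

has volume at least $1/2$.

Let $\mathcal P$ be a certificate. Consider $\Delta\in\mathcal P$ with vertices $z_1,\dots,z_n$, of which $j$ are concentrated, and let $S$ be as in Lemma 4.3. For $x\in T\cap\Delta$, the barycentric coordinates at the concentrated vertices sum to at most

$$2k\,(\Pi x)(S)\le2k\sqrt{18k\ell/d}\le\theta,$$

because $d\ge k^4\ell\ge2\kappa k^3\ell$. Every other vertex satisfies $\|z_i\|\le\|\Pi z_i\|<\theta$. Define

$$h(\Delta)=\operatorname{vol}\Delta\Big/\prod_i\|z_i\|.$$

Then $\operatorname{vol}\Delta\le\theta^{n-j}h(\Delta)$, and Lemma 2.1 gives $\operatorname{vol}(T\cap\Delta)\le2^{n-1}\theta^nh(\Delta)$. Summing over $\mathcal P$ yields

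$$\sum_{\Delta\in\mathcal P}h(\Delta)\ge(2\theta)^{-n}=(\sqrt\kappa/12)^n.\tag{7}$$

Hadamard's inequality says that $h\le1$, which proves the first bound.

For a bisection at $z=(1-s)u+sv$ we have

$$h(\Delta^1)^2+h(\Delta^2)^2=h(\Delta)^2\,\frac{(1-s)^2\|u\|^2+s^2\|v\|^2}{\|z\|^2}\le h(\Delta)^2,$$

since $u^Tv\ge0$. So $\sum_{\mathcal P}h^2\le1$ if $\mathcal P$ is obtained by bisections. The Cauchy–Schwarz inequality gives $|\mathcal P|\ge(\sum_{\mathcal P}h)^2$, and the second bound follows from (7). □

### 4.2 The cones between $\mathcal N$ and $\mathcal K^{(r)}$

We now combine the upper and lower bounds. The result includes $\mathcal S^++\mathcal N$ and the cone $\mathcal H$ of [18].

**Theorem 4.4** *There is an absolute constant $C$ such that the following holds for all $r\ge0$ and all sets $\mathcal M$ of $n\times n$ matrices with $\mathcal N\subset\mathcal M\subset\mathcal K^{(r)}$.*

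*(a) If $\kappa\ge1$ and $n\ge C^{r+1}\kappa^{70}$, then*

$$(\sqrt\kappa/12)^n\le\max_{\kappa_-(A)\le\kappa}\operatorname{cov}_{\mathcal M}(A)\le(40\sqrt\kappa)^n.$$

*(b) If $\kappa\le\infty$ and $t=\min\{\kappa,n\}\ge C^{r+1}$, then*

$$t^{n/150}\le\max_{\kappa_+(A)\le\kappa}\operatorname{par}_{\mathcal M}(A)\le t^n.$$

*(c) If $\kappa\ge C^{r+1}$ and $n\ge\kappa^{31}$, then*

$$\Big(\frac{\kappa}{C\ln\kappa}\Big)^{n/2}\le\max_{\kappa_+(A)\le\kappa}\operatorname{bis}_{\mathcal M}(A)\le\kappa^n.$$

*Proof* The upper bounds follow from Theorem 2.2, Proposition 2.3 and Theorem 2.4. For the lower bounds we apply Theorem 4.1 to $\mathcal K^{(r)}$, using Lemma 3.3(b). Choose $C_1\ge C_0$ such that $m^{1/7}\ge144$ and $5000m^{2/7}\ln m\le m^{1/3}$ for all $m\ge C_1$. Let $C$ be sufficiently large in terms of $C_1$.

(a) The bound is trivial for $\kappa<144$. Otherwise take $m=\lceil C_1^{r+1}\kappa^7\rceil$ and $\lambda=m^{1/3}$.

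(b) Take $m=\lfloor t^{1/10}\rfloor$ and $\lambda=m^{1/3}\le\kappa$, and use $m^{1/7}$ in place of $\kappa$ in Theorem 4.1. The resulting bound is $(m^{1/14}/12)^n\ge t^{n/150}$.

(c) Take $m=\lceil\kappa^3\rceil$ and $\lambda=\kappa$, and use $(\kappa/(5000\ln m))^{1/2}$ in place of $\kappa$ in Theorem 4.1. □

Theorem 4.1 also has a consequence for cones that are not defined by sums of squares. Let $\mathcal M$ be any hereditary family with a polynomial-time membership test. If it fails at $(m,1/2,\lceil m^{1/3}\rceil)$ for infinitely many $m$, the proof of (b) gives matrices with $\operatorname{cov}_{\mathcal M}(A)\ge n^{n/150}$ for infinitely many $n$. Otherwise, for all large $m$, the test $B_{\lceil m^{1/3}\rceil}(G)\in\mathcal M_m$ accepts more than half of all graphs on $m$ nodes and rejects every graph with a clique larger than $\lceil m^{1/3}\rceil$. It would then detect planted cliques of size far below $\sqrt m$ in polynomial time and with constant advantage, which is conjectured to be impossible.

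## 5 Conclusion

We have turned the finiteness theorem of [18] into bounds on the number of simplices that are tight in two settings, up to a constant factor in the base. These are the worst case for covers, when $n\ge C^{r+1}\kappa^{70}$, and Algorithm 1 on almost all graphs, when $r$ is fixed. In both, replacing $\mathcal N$ by $\mathcal K^{(r)}$ saves at most a constant factor per variable. On almost all graphs the algorithm is asymptotically slower than inspecting all $2^n$ node sets. Our constants are large, so this does not conflict with the savings observed on small instances in [18].

Two gaps remain. We do not know whether the bound of Theorem 2.2 can be attained by partitions. For bisections and general matrices, Theorem 4.4(c) places the exponent of $\kappa$ only between $n/2$ and $n$, up to a logarithmic factor in the base.
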